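\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ep}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Inconsistency of Bayesian inference of species trees under a fixed prior on locus rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Programs such as *BEAST and BPP infer a species tree by integrating over the gene tree and the rate of each locus. This is known to be statistically consistent if the rates are drawn from the distribution that serves as their prior. We show that this assumption cannot be dropped, even when the coalescent, the substitution model and the molecular clock are all correct. We consider loci of a fixed length, one population size per branch, and i.i.d.\ priors on the rates, with all moments of the prior and true rate distributions finite. If these two distributions have different coefficients of variation, then on an open set of three-species trees the posterior probability of the true tree tends to zero as the number of loci grows. This holds for any reversible model with positive substitution rates, provided the loci exceed an explicit length (three sites suffice under Jukes--Cantor). For the two-state symmetric model, with bounded rates and at least two sites per locus, we obtain an exact criterion: the posterior is consistent for all species trees and samples if and only if the prior equals the true rate distribution up to scale. A prior of full support on the rate distribution restores consistency for all rates bounded away from zero and infinity.
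\end{abstract}

\begin{keyword}
Bayesian phylogenetics, statistical consistency, species tree, multispecies coalescent, rate variation
\end{keyword}

\maketitle

\section{Introduction}

Several popular ways of estimating a species tree can converge on a false tree as loci are added. This has been proved for concatenation \citep{rs} and, when the loci have bounded length, for partitioned likelihood and for methods that summarize estimated gene trees \citep{rnw}. Fully Bayesian methods, such as *BEAST \citep{hd} and BPP \citep{ry}, have a guarantee that these methods lack. Responding to concerns of \citet{kt}, \citet{steel} proved a general consistency theorem for Bayesian tree inference, and applied it to species trees with the gene trees as nuisance parameters.

Much of the appeal of that theorem is that the prior need not be right: it only has to give weight to the neighbourhood of the truth. The application to species trees contains one exception. The rates of the loci are assumed to be drawn independently from a given distribution. In practice this distribution is a prior chosen by the user, and the actual rates need not follow it. One might hope that this affects only the estimated dates and population sizes. After all, a rate merely rescales a gene tree, and under a molecular clock the species tree can be recovered by ranking pairwise sequence differences, whatever the rates are.

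We show here that it also affects the topology. Any error in the coefficient of variation of the prior makes the posterior abandon the true tree, for certain trees on just three species (Theorem~\ref{var}). This includes data in which all loci have the same rate, analysed under a gamma or lognormal prior, and data with variable rates analysed under a single rate. For the two-state symmetric model we prove a full converse to Steel's result: with bounded rates, every i.i.d.\ prior with finite moments is inconsistent, except the correct one and its rescalings (Theorem~\ref{iff}). Both results concern loci of a fixed length, subject to a small lower bound, and a separate population size on each branch. Placing a prior of full support on the rate distribution removes the problem (Theorem~\ref{repair}).

The difficulty is of the kind described by \citet{ns}, and the remedy is a Bayesian form of that of \citet{kw}. For a single gene tree, unmodelled variation among sites is known to mislead maximum likelihood \citep{chang,sv}. Like \citet{sv} and \citet{rs}, we expand around a degenerate tree. However, we know of no earlier proof of inconsistency for a full-likelihood species tree method when the coalescent, the substitution model and the clock all hold.

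The mechanism is specific to the coalescent. On a shallow tree, the loci with one variable site fix the mean branch lengths of the gene trees. In our main example these means determine the whole gene tree distribution on the true topology. A false topology has a parameter to spare, because a very large ancestral population can postpone coalescence, and it uses this parameter to offset the error in the prior.

\section{A general result}

Suppose that observations take values in a finite set $U$, and are modelled as i.i.d.\ with distribution $R_{T,\eta}$. Here $T$ ranges over a finite set, and the nuisance parameter $\eta$ ranges over a separable metric space $\Theta(T)$. We assume the following for each $T$:
\begin{itemize}
\item[(C1)] $T$ has positive prior probability;
\item[(C2)] every nonempty open subset of $\Theta(T)$ has positive prior probability;
\item[(C3)] $\eta\mapsto R_{T,\eta}(x)$ is continuous and positive for each $x\in U$.
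\end{itemize}
Let $\M_T=\{R_{T,\eta}:\eta\in\Theta(T)\}$, let $\KL(P,R)=\sum_xP(x)\log(P(x)/R(x))$, and let
$$K_T(P)=\inf_{R\in\M_T}\KL(P,R).$$
The next lemma is a form of a result of \citet{berk} that needs no compactness.

\begin{lemma}\label{berk}
The function $K_T$ is continuous at every strictly positive $P$. If the frequencies of the first $N$ observations converge to such a $P$, then
$$\frac1N\log\frac{\mathbb P(T\mid\text{data})}{\mathbb P(T'\mid\text{data})}\longrightarrow K_{T'}(P)-K_T(P).$$
The same holds along a subsequence of values of $N$.
\end{lemma}

\begin{proof}
Put $S_T(P)=\sup_{R\in\M_T}\sum_xP(x)\log R(x)$, which is finite. Since $\log R\le0$, the inequalities $(1-\gamma)P\le f\le(1+\gamma)P$ imply $(1+\gamma)S_T(P)\le S_T(f)\le(1-\gamma)S_T(P)$. This gives continuity.

If $f_N$ is the vector of frequencies, the marginal likelihood of $T$ is the prior mean of $\exp(N\sum_xf_N(x)\log R(x))$. It is at most $\exp(NS_T(f_N))$. For any $\gamma>0$, conditions (C2) and (C3) give a set of positive prior probability on which the integrand exceeds $\exp(N(S_T(P)-\gamma))$ for all large $N$. So the logarithm of the marginal likelihood is $NS_T(P)+o(N)$, and the claim follows from (C1).
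\end{proof}

To compare two values of $K$, we fix a reference distribution $Q$ and define the \emph{gain} of $R$ by
\begin{equation}\label{gain}
G(R)=\KL(P,Q)-\KL(P,R)=\sum_x\bigl(P(x)-Q(x)\bigr)\log\frac{R(x)}{Q(x)}-\KL(Q,R).
\end{equation}
Then $K_{T'}(P)<K_T(P)$ if some positive $R'$ in the closure of $\M_{T'}$ has $G(R')>\sup_{\M_T}G$. We also use the standard bounds, valid for every event $E\subseteq U$,
\begin{equation}\label{hell}
\Bigl(\sqrt{Q(E)}-\sqrt{R(E)}\Bigr)^2\le\KL(Q,R)\le\sum_x\frac{(Q(x)-R(x))^2}{R(x)}.
\end{equation}

\section{Inferring species trees with locus rates treated as nuisance parameters}\label{main}

A species tree consists of a rooted binary topology $T$, the ages of its vertices, and a positive population size for each edge and for the root. In a population of size $\theta$, each pair of lineages coalesces at rate $1/\theta$. The length of an edge in \emph{coalescent units} is its duration divided by its population size.

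The same numbers of sequences are sampled at each of $N$ independent loci. Locus $i$ has a gene tree drawn from the multispecies coalescent, with all its lengths multiplied by a rate $r_i>0$. On this tree $L$ sites evolve independently under a known reversible rate matrix $(q_{ij})$. This matrix has positive off-diagonal entries and stationary distribution $\omega$, and is scaled to one expected substitution per unit time. The observation $x\in U$ is the whole alignment at a locus. Put
$$\beta=\sum_{i,j,k\ \text{distinct}}\omega_jq_{ji}q_{jk}.$$
Thus $\beta=0$ for two states, and $\beta=2/3$ for the Jukes--Cantor model.

The prior on species trees satisfies (C1) and (C2). Independently of it, the rates have i.i.d.\ priors with distribution $H$. The true rates $r_1,r_2,\ldots$ are any numbers whose empirical distribution converges weakly to a distribution $F$; for example, they may be drawn independently from $F$. We assume that $F$ and $H$ are distributions on $(0,\infty)$ whose moments $F_j$ and $H_j$ are all finite. Rescaling $H$ does not change $\M_T$, and rescaling $F$ changes only the unit of time, so we take $F_1=H_1=1$.

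By the strong law of large numbers, the frequencies of the alignments converge almost surely to the distribution $P$ given by the true species tree and $F$. Lemma~\ref{berk} therefore applies.

\begin{theorem}\label{var}
Suppose that $L>1+2\beta$ and that $F$ and $H$ have different coefficients of variation. Sample two sequences from species $A$ and one from each of $B$ and $C$. There are constants $\phi_0,\theta_0,c_0>0$ for which the following holds for all sufficiently small $\ep>0$.

Let the species tree have topology $(A,(B,C))$, root age $\ep$, population sizes $\phi_0\ep$ in $A$ and $\theta_0\ep$ at the root, and an interior edge of at most $c_0\sqrt\ep$ coalescent units. Then, almost surely, the posterior probability of $(A,(B,C))$ tends to zero exponentially fast as $N\to\infty$. The same is true throughout a neighbourhood of this species tree.
\end{theorem}

The proof occupies the rest of this section. Let $m\ge2$ be the least index for which
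$$\Delta:=F_m-H_m\ne0.$$
Theorem~\ref{var} has $m=2$, but we allow any $m$ until the last step. From now on, ages and population sizes are measured in units of $\ep$. Asymptotic notation refers to $\ep\to0$. Constants, including $c,C>0$, never depend on $\ep$ or on the fitted parameters.

\subsection{Expansions on shallow trees}

Label the sequences $1,2$ (from $A$), $3$ (from $B$) and $4$ (from $C$). An unrooted gene tree is a vector $\ell$ of lengths for the seven splits, in which at most one interior split has positive length. Write $d_{ij}$ for the path length between $i$ and $j$.

Let $p_x(\ell)$ be the probability of the alignment $x$ on this tree. On each of the three topologies, $p_x$ has bounded derivatives of every order. Let $p_{x,j}$ be the part of degree $j$ of its Taylor series at zero. The first nonzero part has degree equal to the parsimony score of $x$ on that topology, and its coefficients are nonnegative.

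For a law $\mu$ of $\ell$, let
$$H[\mu](x)=\iint p_x(\ep r\ell)\,dH(r)\,d\mu(\ell),$$
and define $F[\mu]$ likewise. Taylor's theorem gives, for each $j$,
\begin{equation}\label{taylor}
H[\mu](x)=\sum_{i\le j}\ep^iH_i\,\EE_\mu p_{x,i}+\ep^{j+1}\EE_\mu g.
\end{equation}
Here $g$ is \emph{tame}: on each topology, $g$ and its first two derivatives are bounded by a polynomial in $\ell$ that does not depend on $\ep\le1$. Call two laws \emph{$\delta$-close} if their expectations of each tame function differ by $O(\delta)$.

We shall use three kinds of event. The first site shows a given split $S$ with probability $\ep\,\EE_\mu\ell_S+\ep^2\EE_\mu g$. Sequences $i$ and $j$ differ at the first site with probability $\ep\,\EE_\mu d_{ij}+\ep^2\EE_\mu g$. They differ at both of the first two sites with probability $\ep^2H_2\EE_\mu d_{ij}^2+\ep^3\EE_\mu g$. In each case $g$ is tame.

Fix a law $\mu_0$ with finite moments, on trees whose five edges have positive length, and put
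$$Q=H[\mu_0],\qquad a_x=\EE_{\mu_0}p_{x,m}.$$
Let $j(x)$ be the least parsimony score of $x$ over the topologies to which $\mu_0$ gives positive probability. Both $Q(x)$ and $F[\mu_0](x)$ have exact order $\ep^{j(x)}$, and
\begin{equation}\label{mismatch}
F[\mu_0](x)-Q(x)=\Delta a_x\ep^m+O(\ep^{m+1}).
\end{equation}
It follows that $\sum_x(F[\mu_0](x)-Q(x))^2/Q(x)=O(\ep^m)$.

\begin{lemma}\label{close}
Let $R=H[\mu]$, where $\mu$ is $\delta$-close to $\mu_0$ and uses only topologies that $\mu_0$ uses. For small $\delta$ and $\ep$:
\begin{itemize}
\item[(i)] $\log(R(x)/Q(x))=O(\delta)$ for all $x$;
\item[(ii)] if the two laws give means of some $\ell_S$ that differ by at least $c\delta$, then $\KL(Q,R)\ge c'\ep\delta^2$;
\item[(iii)] if $L\ge2$ and the means of some $d_{ij}^2$ differ by at least $c\delta$, then $\KL(Q,R)\ge c'\ep^2\delta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is (\ref{taylor}) with $j=j(x)$. In (ii), one of the events above has probability $O(\ep)$ under both $Q$ and $R$, and the two probabilities differ by at least $c\ep\delta-O(\ep^2\delta)$. Now apply (\ref{hell}). Part (iii) is the same with an event of probability $O(\ep^2)$.
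\end{proof}

The next lemma disposes of distant values of the fitted parameters.

\begin{lemma}\label{local}
Suppose that $\KL(P,Q)=O(\ep^m)$. Let $R=H[\mu]$ come from a species tree whose root separates sequences $1$ and $3$, and suppose that $G(R)\ge-\ep^{2m}$. Then the age $\tau$ and the population size $\theta$ of the root are bounded, and each $\EE_\mu\ell_S$ is within $O(\ep^{1/2})$ of its value under $\mu_0$. If $m\ge3$ and $L\ge2$, the same is true of each $\EE_\mu d_{ij}^2$.
\end{lemma}

\begin{proof}
We have $\KL(P,R)=O(\ep^m)$, so (\ref{hell}) gives $\sqrt{R(E)}-\sqrt{Q(E)}=O(\ep^{m/2})$ for every event $E$. Under $R$, sequences $1$ and $3$ differ at the first site with probability at least $c\min\{1,\ep(\tau+\theta)\}$. Hence $\tau+\theta$ is bounded, and so are all moments of $\mu$. The remaining claims follow by taking $E$ to be the events above.
\end{proof}

\subsection{The reference law}

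Let $T=(A,(B,C))$. Write $\tau$ and $\theta$ for the age and size of the root, and $\phi$ for the size of $A$. Let $\lambda=e^{-\tau/\phi}$ be the probability that lineages $1$ and $2$ reach the root separately. Let $\pi$ be the probability that $3$ and $4$ coalesce before reaching it.

Take $\mu_0$ to be the law with $(\tau,\theta,\phi,\pi)=(1,\theta_0,\phi_0,0)$, where $\theta_0,\phi_0>0$ will be chosen later, and put $\lambda_0=e^{-1/\phi_0}$. This law uses all three topologies.

The true species tree has these same parameters, except that $\pi=\pi_*\le c_0\ep^{m-3/2}$, where $c_0\le1$. For $m=2$ this covers the trees in the theorem, since $\pi_*$ is at most the length of the interior edge in coalescent units. Conditioning on whether $3$ and $4$ coalesce early gives
\begin{equation}\label{true}
P(x)=F[\mu_0](x)+O\bigl(\pi_*\ep^{\max\{1,j(x)\}}\bigr).
\end{equation}
By (\ref{hell}), $\KL(P,Q)=O(\ep^m+\pi_*^2\ep)=O(\ep^m)$.

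We record one coalescent calculation. Put $D=\tau+\theta$. Suppose that $1$ and $2$ coalesce at time $Y<\tau$, and that three lineages enter the root population. The four pendant edges then have lengths $Y,Y,t_3,t_4$, and the interior edge has length $t_1-Y$. Two of $t_1,t_3,t_4$ equal $\tau+\theta Z/3$, and the other, chosen uniformly, is greater by $2\theta Z'$. Here $Z$ and $Z'$ are independent standard exponential variables. Therefore
\begin{equation}\label{cov}
\EE t_i=D,\qquad\mathrm{Var}(t_i)=\tfrac73\theta^2,\qquad\mathrm{Cov}(t_i,t_j)=-\tfrac13\theta^2\quad(i\ne j).
\end{equation}
If four lineages enter the root population, each topology has probability $1/3$. The same calculation, started at the first coalescence, shows that the interior edge then has mean length $\theta$.

\subsection{Upper bound for the true tree}

Put $\kappa(\lambda)=\int_0^1\lambda^s\,ds$. Every species tree with topology $T$ satisfies
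\begin{align*}
\EE d_{13}&=2D,&\EE d_{13}-\EE d_{34}&\ge2\pi\theta,\\
\EE\ell_{13|24}&=\tfrac13(1-\pi)\lambda\theta,&\EE d_{12}&=2\tau\kappa(\lambda)+2\lambda\theta.
\end{align*}
Consider $R=H[\mu]\in\M_T$ with $G(R)\ge-\ep^{2m}$. Let $\delta$ be the largest difference between a mean split length under $\mu$ and its value under $\mu_0$. By Lemma~\ref{local}, $\delta\to0$.

The third relation keeps $\theta$ away from zero. Since $\EE_{\mu_0}d_{13}=\EE_{\mu_0}d_{34}$, the second then gives $\pi=O(\delta)$. Consequently the three quantities
$$D,\qquad W:=\lambda\theta,\qquad\tau\kappa(\lambda)=(D-W/\lambda)\kappa(\lambda)$$
are within $O(\delta)$ of their values under $\mu_0$. For fixed $D$ and $W$, the last has a strictly positive derivative in $\lambda$ on $[W/D,1]$. So $\lambda$, $\theta$ and $\tau$ are also within $O(\delta)$ of their values under $\mu_0$.

When $\pi=0$, the gene tree law is a mixture whose weights and edge lengths depend smoothly on $(\tau,\theta,\lambda)$. Hence $\mu$ is $\delta$-close to $\mu_0$. Lemma~\ref{close}, together with (\ref{gain}), (\ref{mismatch}) and (\ref{true}), gives $G(R)\le C(\ep^m+\pi_*\ep)\delta-c\ep\delta^2$. Maximizing over $\delta$,
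\begin{equation}\label{upper}
\sup_{\M_T}G\le C(\ep^{2m-1}+\pi_*^2\ep).
\end{equation}

\subsection{Lower bound for a false tree}

Let $T'=((A,B),C)$, and let the size of the population ancestral to $A$ and $B$ tend to infinity. If $A$ lasts for $\Lambda$ coalescent units, the limiting law is as follows. For a standard exponential $Z$, lineages $1$ and $2$ coalesce at time $\phi Z$ when $Z<\Lambda$. Every other coalescence occurs in the root population. The only constraint is $\phi\Lambda\le\tau$, and now $\lambda=e^{-\Lambda}$. Put
$$M_i=\int_0^\Lambda(D-\phi z)^ie^{-z}\,dz.$$
Then $\EE d_{12}=2(D-M_1)$, the other five distances have mean $2D$, and $\EE\ell_{13|24}=W/3$. These seven numbers determine the seven mean split lengths.

We now move away from $\mu_0$ while holding $D$, $W$ and $M_1$ fixed. For $\rho\ge0$, set
$$\Lambda=1/\phi_0-\rho,\qquad\theta=\theta_0e^{-\rho},\qquad\tau=D-\theta,$$
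and solve for $\phi$ from $M_1$, which is affine in $\phi$. Let a dot denote the derivative at $\rho=0$. Then
\begin{equation}\label{phidot}
\dot\phi=-\theta_0\lambda_0/I<0,\qquad\text{where }I=\int_0^{1/\phi_0}ze^{-z}\,dz.
\end{equation}
So $\phi\Lambda$ decreases while $\tau$ increases, and the constraint holds for small $\rho$. We obtain laws $\mu_\rho$ that are $\rho$-close to $\mu_0$ and have exactly the same mean split lengths. Moreover, $R_\rho=H[\mu_\rho]$ lies in the closure of $\M_{T'}$. Define
$$v_x=\frac{d}{d\rho}\log\EE_{\mu_\rho}p_{x,j(x)}\Big|_{\rho=0},\qquad\sigma=\sum_xa_xv_x.$$

By (\ref{taylor}), $\log(R_\rho(x)/Q(x))=\rho v_x+O(\rho^2+\ep\rho)$. When $j(x)\le1$, the leading coefficient does not depend on $\rho$, so $v_x=0$ and this logarithm is $O(\ep\rho)$. All other alignments have probability $O(\ep^2)$. Hence $\KL(Q,R_\rho)=O(\ep^2\rho^2)$ by (\ref{hell}). Equations (\ref{gain}), (\ref{mismatch}) and (\ref{true}) now give
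\begin{equation}\label{lower}
G(R_\rho)\ge\Delta\sigma\ep^m\rho-C(\ep^{m+1}\rho+\pi_*\ep^2\rho+\ep^2\rho^2).
\end{equation}

\subsection{Combining the two bounds}

Suppose that $\Delta\sigma>0$, and take $\rho=\gamma\ep^{m-2}$ for a small constant $\gamma>0$. Then the right side of (\ref{lower}) is at least $c\ep^{2m-2}$, whereas the right side of (\ref{upper}) is at most $C(\ep+c_0^2)\ep^{2m-2}$. Neither constant depends on $c_0$. We have proved the following.

\begin{lemma}\label{crit}
If $\Delta\sigma>0$ for some $\phi_0,\theta_0>0$, then there is a $c_0>0$ such that $K_{T'}(P)<K_T(P)$ for all small $\ep$ and all $\pi_*\le c_0\ep^{m-3/2}$.
\end{lemma}

\subsection{Completing the argument}

Now let $m=2$. It suffices to show that $\sigma$ takes both signs. Since $v_x=0$ for $j(x)\le1$ and $a_x=0$ for $j(x)\ge3$, we have
$$\sigma=\dot\Phi,\qquad\text{where }\Phi=\sum_{j(x)=2}\EE_{\mu_\rho}p_{x,2}.$$
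An alignment with $j(x)=2$ has either two sites showing compatible splits, or one site with three states, and its other sites are constant. Three states arise from substitutions on two distinct edges. These edges cut the tree into three parts, each containing a leaf, and rooting in the middle part gives the weight $\beta$. So, with $\alpha=(L-1)/2$,
$$\Phi=L\,\EE_{\mu_\rho}f,\qquad f(\ell)=\alpha\Bigl(\sum_e\ell_e\Bigr)^2+\beta\sum_{e<e'}\ell_e\ell_{e'}.$$

Given that $1$ and $2$ coalesce in $A$ at time $D-y$, (\ref{cov}) shows that $f$ has mean
$$(16\alpha+6\beta)D^2-(8\alpha+2\beta)Dy+(\alpha-\beta)y^2+(5\alpha-\beta)\theta^2.$$
Given that they do not coalesce in $A$, its mean is $(16\alpha+6\beta)D^2+b_1D\theta+b_2\theta^2$, where $b_1$ and $b_2$ depend only on $\alpha$ and $\beta$. Since $D$, $M_1$ and $\lambda\theta$ are fixed,
$$\Phi/L=\text{constant}+(\alpha-\beta)M_2+(5\alpha-\beta)\theta^2+(b_2-5\alpha+\beta)\lambda\theta^2.$$
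By (\ref{phidot}), $\dot M_2=\theta_0\lambda_0(2J-\theta_0)$, where
$$J=\frac1I\int_0^{1/\phi_0}z(1+\theta_0-\phi_0z)e^{-z}\,dz\in(0,1+\theta_0).$$
Therefore
$$\sigma/L=(\alpha-\beta)\theta_0\lambda_0(2J-\theta_0)-2(5\alpha-\beta)\theta_0^2-(b_2-5\alpha+\beta)\lambda_0\theta_0^2.$$

The hypothesis $L>1+2\beta$ says that $\alpha>\beta$. If $\theta_0\to0$ with $\phi_0$ fixed, then $J$ has a positive limit, and so $\sigma$ is eventually positive. If $\phi_0\to0$ with $\theta_0$ fixed, then $\lambda_0\to0$, and so $\sigma$ is eventually negative. Theorem~\ref{var} follows from Lemmas~\ref{crit} and~\ref{berk}. The continuity of $K_T$ and $K_{T'}$ gives the statement about a neighbourhood. \hfill$\Box$

\medskip
\noindent\textbf{Remark.} The failure extends to any larger number of species. Replace $B$, in both $T$ and $T'$, by the same clade. Discarding all but one sequence from that clade returns us to the three-species model and cannot increase $\KL$, so the enlarged true topology still has $K\ge K_T(P)$. Now let the ages and sizes within the clade tend to zero, first in the true tree and then in the fitted one. This shows that the enlarged false topology has $K\le K_{T'}(P)+o(1)$. So the strict inequality persists when the true clade is sufficiently small in age and size.

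\section{Which priors are consistent?}

Matching the variance of the rates is not enough. Call the posterior \emph{consistent} if the posterior probability of the true topology tends to $1$ almost surely.

\begin{theorem}\label{iff}
In the setting of Section~\ref{main}, take the two-state symmetric model and any $L\ge2$. Suppose that $F$ is determined by its moments, as it is when the rates are bounded. Then the posterior is consistent for every species tree and every choice of sample sizes if and only if $H$ is a rescaling of $F$. Otherwise there is a nonempty open set of species trees, with four sequences sampled from three or four species, on which the posterior probability of the true topology almost surely tends to zero exponentially fast.
\end{theorem}

\begin{proof}
Sufficiency is the argument of \citet{steel}. If $H=F$, then $K_T(P)=0$ for the true topology $T$. Any other topology $T'$ fails to display some rooted triple $AB|C$ of $T$. Choose one sequence from each of these species. The probability that two sequences differ at a site is strictly increasing in their coalescence time. So under $P$ this probability is strictly smaller for the pair $A,B$ than for the pair $A,C$. Under $T'$ it is at least as large, whatever the parameters and the rate distribution. Hence $K_{T'}(P)>0$, and Lemma~\ref{berk} applies.

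Conversely, if $H\ne F$ after both are scaled to mean $1$, then the index $m$ exists. Theorem~\ref{var} covers $m=2$, so let $m\ge3$. Identify each site pattern with the split it induces, and write $[u^m]$ for the coefficient of $u^m$. We use the fact that
\begin{equation}\label{sign}
[u^m](1-e^{-4u})^n\text{ has sign }(-1)^{m-n}\text{ for }m\ge n\ge1.
\end{equation}

Suppose first that $(-1)^m\Delta<0$. We evaluate $\sigma$ as $\phi_0\to0$ and then $\theta_0\to0$. With $D$ fixed, we can write
$$\EE_{\mu_\rho}p_{x,j(x)}=\int_0^\Lambda g_x(\phi z,\theta)e^{-z}\,dz+\lambda\,\tilde g_x(\theta)$$
for polynomials $g_x$ and $\tilde g_x$. If $g_x=0$, then $v_x$ does not depend on $\phi_0$. Otherwise $g_x(Y,\theta)=Y^ng_x^*(\theta)+O(Y^{n+1})$ for some $n$, and $g_x^*(\theta_0)>0$ because $p_{x,j(x)}$ has nonnegative coefficients. As $\phi_0\to0$, both $\lambda_0$ and $\dot\phi$ vanish faster than any power of $\phi_0$. So in this case $v_x\to-\theta_0(\log g_x^*)'(\theta_0)$. In particular, every $v_x$ stays bounded.

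In the same limit $a_x\to0$, unless sequences $1$ and $2$ are identical in $x$. For such an $x$, let $n_1,n_3,n_4$ count the sites showing $12|34$, $3|124$ and $4|123$. Then $g_x^*=\EE[t_1^{n_1}t_3^{n_3}t_4^{n_4}]$, and by (\ref{cov}) the limit of $v_x$ is
$$-\theta_0^2\Bigl(\tfrac73\sum_in_i(n_i-1)-\tfrac13\sum_{i\ne j}n_in_j\Bigr)+O(\theta_0^3).$$
As $\theta_0\to0$, the number $a_x$ tends to the coefficient of $u^m$ in the probability of $x$ on a three-leaf star with edges of length $u$. On that star, each of the three kinds of variable site has probability $(1-e^{-4u})/4$. Taking factorial moments of the multinomial distribution gives
$$\lim_{\theta_0\to0}\ \lim_{\phi_0\to0}\ \frac{\sigma}{\theta_0^2}=-\frac{5L(L-1)}{16}\,[u^m](1-e^{-4u})^2.$$
By (\ref{sign}) we can arrange that $\Delta\sigma>0$, and Lemmas~\ref{crit} and~\ref{berk} apply.

The other sign needs a different species tree. It follows from Lemma~\ref{berk} and the next lemma, which is proved in the Appendix.
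\end{proof}

\begin{lemma}\label{other}
Take the two-state symmetric model with $L\ge2$, $m\ge3$ and $(-1)^m\Delta>0$. Sample one sequence from each of four species, and let $T=((1,2),(3,4))$ and $T'=(((1,2),3),4)$. Then $K_{T'}(P)<K_T(P)$ on a nonempty open set of species trees with topology $T$.
\end{lemma}

The sufficiency argument above separates the topologies whatever the rate distribution. This suggests treating $H$ as one more unknown.

\begin{theorem}\label{repair}
Take any rate matrix as in Section~\ref{main} and any $L\ge1$. Let the rates be i.i.d.\ given $H$ under the prior. Give $H$, independently of the species tree, a prior of full support in the weak topology on distributions on $(0,\infty)$. Then the posterior is consistent for every species tree, every choice of sample sizes, and every sequence of true rates that is bounded away from $0$ and $\infty$. The empirical distribution of the rates need not converge.
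\end{theorem}

\begin{proof}
Include $H$ in the nuisance parameter, so that (C1)--(C3) still hold. Almost surely, the difference between the observed frequencies and their expectations tends to zero. Every subsequence has a further subsequence along which the empirical distribution of the rates converges to some $F$ on $(0,\infty)$. Along it, the frequencies converge to the corresponding $P$. As in the proof of Theorem~\ref{iff}, we have $K_T(P)=0$ and $K_{T'}(P)>0$ for all $T'\ne T$. By Lemma~\ref{berk}, the posterior probability of $T$ tends to $1$ along this further subsequence, and hence along the whole sequence.
\end{proof}

A Dirichlet process with a gamma or lognormal base distribution is one such prior.

\section{Concluding comments}

A prior that is reused at every locus is not overwhelmed by adding loci, and so it has to be regarded as part of the model. In our examples the data do determine the species tree, since comparing proportions of differing sites recovers every rooted triple. The failure lies in the integrated likelihood. For this reason, the same examples defeat maximum likelihood when the rates are integrated against $H$.

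Our species trees are shallow and have a short interior edge. The constants depend on $L$, and we have not estimated them, so the theorems do not say how often the effect matters in practice. For DNA models we have proved inconsistency only when the coefficients of variation differ. It would be interesting to know whether the exact criterion of Theorem~\ref{iff} holds for these models too, and what happens when $H$ ranges over a parametric family that excludes $F$.

\section*{Appendix: Proof of Lemma~\ref{other}}

Let $\mu_0$ be the law in which $1$ and $2$ coalesce at a fixed time $h\in(0,1)$, and three lineages enter a root population of age $1$ and size $\theta_0$. We shall choose $h$ near $1$ and $\theta_0$ small. Put $D=1+\theta_0$, $P=F[\mu_0]$ and $Q=H[\mu_0]$. Now $j(x)$ is the parsimony score on the topology $12|34$, so $j(x)\le2L$.

The law $\mu_0$ is a limit of laws of species trees with topology $T$. By the continuity in Lemma~\ref{berk}, it suffices to prove $K_{T'}(P)<K_T(P)$ for this $P$ and some small $\ep$. Since $G(Q)=0$, we have $\sup_{\M_T}G\ge0$. So take any $R\in\M_T$ with $G(R)\ge-\ep^{2m}$. We shall construct $R'$ in the closure of $\M_{T'}$ with
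$$G(R')\ge G(R)+c\ep^{2m-2}.$$
Let $\tau$, $\theta$ and $\pi$ have their earlier meanings for $R$.

\medskip
\noindent\emph{Step 1: on $T$, discordant gene trees are negligible.}
Let $Y=d_{12}/2$. The distance $d_{13}$ has mean $2(\tau+\theta)$ and variance $4\theta^2$, and $\EE d_{13}-\EE d_{34}\ge2\pi\theta$. So Lemma~\ref{local} gives
$$\tau\to1,\qquad\theta\to\theta_0,\qquad\pi\to0,\qquad\EE(Y-h)^2=O(\ep^{1/2}).$$
Let the population ancestral to $1$ and $2$ begin at age $s$ and have size $\phi$. Then $Y=s+\phi Z$, with $Z$ standard exponential, unless this exceeds $\tau$. The density of $Y$ below $\tau$ is at most $1/\phi$. Hence $\phi=O(\ep^{1/4})$ and $s\to h$.

Condition the gene tree on $Z\le(2L+2m)\log(1/\ep)$. Call the resulting law $\mu^\circ$, and put $R^\circ=H[\mu^\circ]$. Under $\mu^\circ$ we have $Y=h+o(1)$ uniformly, and the topology is always $12|34$. Since $R-R^\circ=O(\ep^{2L+2m})$ and $R^\circ\ge c\ep^{2L}$, we get $G(R)=G(R^\circ)+O(\ep^{2m})$.

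\medskip
\noindent\emph{Step 2: the clade $(3,4)$ contributes little.}
With moments taken under $\mu^\circ$, put
$$\delta_1=|\EE Y-h|+|\tau+\theta-D|+\pi,\qquad\delta_2=\mathrm{Var}(Y)+|\theta-\theta_0|.$$
Obtain $\tilde\mu$ from $\mu^\circ$ by translating $Y$ to have mean $h$, moving the root to age $D-\theta$, and setting $\pi=0$. Let $\tilde R=H[\tilde\mu]$. The law $\tilde\mu$ is $\delta_1$-close to $\mu^\circ$. A second-order expansion in $Y$ shows that it is $\delta_2$-close to $\mu_0$. It also has the same mean split lengths as $\mu_0$.

By the formulas in Step 1, some mean split length under $\mu^\circ$ differs by at least $c\delta_1$ from its common value under $\tilde\mu$ and $\mu_0$. Likewise, the first or second moment of some distance differs by at least $c(\delta_1+\delta_2)$ between $\mu^\circ$ and $\mu_0$. Lemma~\ref{close} and (\ref{gain}) give
$$-C\ep^{2m}\le G(R^\circ)\le C\ep^m(\delta_1+\delta_2)-c\ep^2(\delta_1+\delta_2)^2,$$
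so $\delta_2=O(\ep^{m-2})$. By (\ref{taylor}), $\tilde R-Q=O(\ep^2\delta_2)$, and therefore
\begin{equation}\label{resid}
P(x)-\tilde R(x)=O(\ep^{\max\{m,j(x)\}}).
\end{equation}
Now apply (\ref{gain}) and Lemma~\ref{close} with $\tilde R$ as the reference distribution. The constants are uniform because $\delta_2\to0$. This gives $G(R^\circ)-G(\tilde R)\le C\ep^m\delta_1-c\ep\delta_1^2$, whence
\begin{equation}\label{loss}
G(R)\le G(\tilde R)+C\ep^{2m-1}.
\end{equation}

\medskip
\noindent\emph{Step 3: on $T'$, discordant gene trees can be added.}
Let $k=\min\{L,\lfloor m/2\rfloor\}\ge1$, and let $\lambda=\gamma\ep^{m-k}$, where $\gamma\in(0,1)$ is a constant chosen last. Keep the root of $\tilde\mu$, and the starting age and size of the population ancestral to $1$ and $2$. On $T'$, end that population after $\log(1/\lambda)$ coalescent units, which takes time $o(1)$. Let the next population have infinite size. The resulting distribution $R'$ lies in the closure of $\M_{T'}$.

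Let $R^*$ be the distribution of the alignment given that all four lineages reach the root, an event of probability $\lambda$. The gene trees that these replace have topology $12|34$, and contribute $O(\lambda\ep^{j(x)})$ to $\tilde R(x)$. Thus
$$R'(x)/\tilde R(x)=1+\lambda y_x+O(\lambda),\qquad\text{where }y_x=R^*(x)/\tilde R(x).$$

Let $k_1,k_2,k_3$ count the sites of $x$ showing $12|34$, $13|24$ and $14|23$. Call the last two splits \emph{discordant}, and put $e(x)=\max_ik_i-k_1$. The least parsimony score of $x$ over all three topologies is $j(x)-e(x)$, so $y_x$ has exact order $\ep^{-e(x)}$. Also $j(x)\ge2e(x)$, so (\ref{hell}) gives $\KL(\tilde R,R')=O(\lambda^2)$. Hence
\begin{equation}\label{add}
G(R')-G(\tilde R)\ge\sum_x\bigl(P(x)-\tilde R(x)\bigr)\log(1+\lambda y_x)-C\lambda\ep^m-C\lambda^2.
\end{equation}

By (\ref{resid}), the term for $x$ is $O(\lambda\ep^{\max\{m,j(x)\}-e(x)})$. This is $o(\lambda\ep^{m-k})$ unless the variable sites of $x$ are exactly one of the following:
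\begin{itemize}
\item[(a)] $k$ sites showing the same discordant split;
\item[(b)] $k$ such sites, and one site showing a pendant split;
\item[(c)] $k+1$ sites showing the same discordant split.
\end{itemize}
Types (b) and (c) need to be counted only when $m=2k+1$ and $k<L$, and we omit them otherwise.

For type (c), $P(x)/\tilde R(x)\to F_{2k+2}/H_{2k+2}$. Moreover, $R^*(x)$ is asymptotic to a constant times $(\theta_0\ep)^{k+1}$. So for small $\ep$ these terms have total absolute value at most $C_0\theta_0^{k+1}\lambda\ep^{m-k}$, where $C_0$ does not depend on $h$ or $\theta_0$.

For types (a) and (b), we have $\tilde R(x)-Q(x)=O(\ep^3\delta_2)=O(\ep^{m+1})$. This follows directly from (\ref{taylor}) if $j(x)\ge3$. If $j(x)=2$, then $p_{x,2}=Y(t_3+t_4)$, which has mean $2hD$ under both $\tilde\mu$ and $\mu_0$. So, by (\ref{mismatch}) and $m\ge2k$, these terms sum to
$$\lambda\ep^{m-k}(\Delta\Sigma+o(1))+O(\lambda^2),\qquad\text{where }\Sigma=\sum_{x\text{ of type (a) or (b)}}a_x\lim_{\ep\to0}\ep^ky_x.$$

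\medskip
\noindent\emph{Step 4: the sign of $\Sigma$.}
Let $(h,\theta_0)\to(1,0)$. When four lineages enter a root population of size $\theta_0$, we have $\EE\ell_{13|24}^k=b\theta_0^k$ for a constant $b>0$. All pendant lengths tend to $1$. Therefore $\theta_0^{-k}\lim_\ep\ep^ky_x$ tends to
$$\frac{bH_k}{2^kH_{2k}}\quad\text{for type (a)},\qquad\frac{bH_{k+1}}{2^kH_{2k+1}}\quad\text{for type (b)}.$$
Meanwhile $a_x$ tends to the coefficient of $u^m$ in the probability of $x$ on a four-leaf star with edges of length $u$. On that star, a given discordant split has probability
$$\tfrac18(1-e^{-4u})^2=2u^2\bigl(1-4u+O(u^2)\bigr).$$
A site is constant with probability $1-4u+O(u^2)$, and shows a pendant split with probability $4u+O(u^2)$.

If $m=2k$, only type (a) occurs, and $\Sigma/\theta_0^k$ has a positive limit. If $k=L$, again only type (a) occurs, and the limit has sign $(-1)^m$ by (\ref{sign}). In the remaining case $m=2k+1$, and the limit is
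$$2b\binom Lk\Bigl(-4L\frac{H_k}{H_{2k}}+4(L-k)\frac{H_{k+1}}{H_{2k+1}}\Bigr).$$
This is negative, since log-convexity of moments gives $H_{k+1}/H_{2k+1}\le H_k/H_{2k}$. In every case, then, $\Delta\Sigma/\theta_0^k$ has a positive limit.

Choose $h$ and $\theta_0$ so that $\Delta\Sigma>2C_0\theta_0^{k+1}$, and then choose $\gamma$ small. Inequality (\ref{add}) gives
$$G(R')-G(\tilde R)\ge c\ep^{2(m-k)}\ge c\ep^{2m-2}.$$
For small $\ep$ this exceeds the loss in (\ref{loss}) by at least $c\ep^{2m-2}/2$, uniformly in $R$. Hence $K_{T'}(P)<K_T(P)$. \hfill$\Box$

\end{document}
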